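\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathrm{tr}}

\title{\LARGE \bf On the Worst-Case Inertia of Signed Laplacians with\\ Connections to Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertia of a signed Laplacian is encoded in a multiport conductance matrix. We ask how much of it is determined by single-port data. Consider an undirected signed graph with a connected positive subgraph. For each negative edge, prescribe only its relative weight: its magnitude times the effective resistance between its ends in the positive subgraph. We show that a combinatorial count of heavy merges in hierarchical clusterings gives the largest possible number of negative eigenvalues, up to a rescaling of the data by $1+\varepsilon$ and a factor $171/\varepsilon^2$, for every $0<\varepsilon\le1$. The rescaling cannot be dropped, and the factor must be at least $1/\varepsilon-1$. We also find the closed convex hull of the possible normalized spectra exactly. Without rescaling, the worst-case number of negative eigenvalues on $n$ nodes is NP-hard to approximate within $n^{1-\gamma}$, for any fixed $0<\gamma<1$.
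\end{abstract}

\section{Introduction}
Negative edge weights model repulsion between agents, capacitive or heavily stressed transmission lines, and active resistors. They can make the Laplacian $L$ of a network indefinite. The number $\pi_-(L)$ of negative eigenvalues then counts the unstable modes of $\dot x=-Lx$, and in a power network it gives the type of an equilibrium \cite{BD,SHL18}.

The effect of one negative edge is well understood. Let $\theta_e$ be the magnitude of its weight times the effective resistance between its ends in the positive subgraph. Zelazo and B\"urger showed that $L\ge0$ exactly when $\theta_e\le1$ \cite{ZB14}. The same test applies edge by edge if no cycle contains two negative edges \cite{ZB14,CKG}. For arbitrary locations of the negative edges, exact conditions use matrix inequalities \cite{ZB17,Chen} or conductances between sets of nodes \cite{SHL19}. Recent work treats singular signed networks \cite{FBS} and the associated resistance geometry \cite{KS}.

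Known results on the inertia lie at two extremes. Bronski and DeVille \cite{BD} use only the sign pattern and obtain $\pi_-(L)\le n-c_-$, where $n$ is the number of nodes and $c_-$ is the number of components of the negative spanning subgraph; see also \cite{HMOD}. Chen et al.\ \cite[Theorems 4 and 5]{Chen} compute the inertia from the Kron reduction or from the conductance matrix of a multiport. This uses all transfer resistances between the ports. Their scalar criterion \cite[Corollary 1]{Chen} needs only the numbers $\theta_e$, but it again requires that no cycle contain two negative edges. For general graphs, we know of no earlier upper bound on $\pi_-(L)$ in terms of the $\theta_e$ that goes beyond the above rank bound and the elementary trace bound $\pi_-(L)\le\sum_e\theta_e$.

This paper determines how far such scalar criteria can be taken. We assume throughout that the positive subgraph is connected. The contributions are as follows.
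\begin{enumerate}[(a)]
\item For given $\theta=(\theta_e)$, the closed convex hull of the possible normalized spectra is an explicit polytope, generated by the hierarchical clusterings of the positive subgraph (Theorem \ref{hull}).
\item The main result is that the largest possible value $\pi^*(\theta)$ of $\pi_-(L)$ satisfies
\[
\nu(\theta)\le\pi^*(\theta)\le171\,\varepsilon^{-2}\,\nu((1+\varepsilon)\theta),\qquad 0<\varepsilon\le1
\]
(Theorem \ref{main}). Here $\nu(\theta)$ is the largest number of merges, in one clustering, across which the $\theta_e$ sum to more than one. The constant does not depend on the graph. The rescaling is necessary, and the factor cannot be smaller than $1/\varepsilon-1$ (Theorem \ref{slack}).
\item Unless P $=$ NP, no polynomial-time computable bound is always within a factor $n^{1-\gamma}$ of $\pi^*(\theta)$, even when the positive subgraph is a tree (Theorem \ref{hard}).
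\end{enumerate}

The proofs use determinantal measures in the exterior algebra formulation of Lyons \cite{Lyons}, together with his domination theorem. Theorem \ref{hull} is in the spirit of the Schur--Horn theorem \cite{MOA}, and of the fact that weighted least squares solutions are convex combinations of basic solutions \cite{BT}. Theorem \ref{main} resembles a higher-order Cheeger inequality \cite{LOT} in form, although the proof is unrelated.

Section II sets up the problem and Section III collects preliminaries. Sections IV and V treat the spectrum and the inertia, respectively. Section VI gives the computational lower bound, and Section VII concludes.

{\em Notation:} A prime denotes transposition and $\mathbf 1$ is the all-ones vector. For an edge $e=(i,j)$, the vector $d_e$ has entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. For a symmetric matrix $A$, we write $A^\dagger$ for the pseudoinverse, and $\pi_-(A)$ and $\pi_0(A)$ for the numbers of negative and zero eigenvalues. Inequalities between symmetric matrices refer to the semidefinite order.

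\section{Problem Setup}
\subsection{Signed Laplacians and relative weights}
Let $\mathbb G$ be a simple undirected graph on $n$ nodes whose edges are divided into positive edges $\mathcal E_+$ and negative edges $\mathcal E_-$. The spanning subgraph $\mathbb G_+$ with edge set $\mathcal E_+$ is connected. Put $N=n-1$. Weights $a_f>0$ on $\mathcal E_+$ and $a_e<0$ on $\mathcal E_-$ give
\[
L=L_++L_-,\qquad L_+=\sum_{f\in\mathcal E_+}a_fd_fd_f',\qquad L_-=\sum_{e\in\mathcal E_-}a_ed_ed_e'.
\]
The {\em relative weight} of $e\in\mathcal E_-$ is
\[
\theta_e=|a_e|\,r_e,\qquad r_e=d_e'L_+^\dagger d_e.
\]
Thus $1/\theta_e$ is the gain margin of $e$ when it is the only negative edge present.

Given $\mathbb G$ and a positive vector $\theta$, a {\em realization} is a choice of weights with these relative weights. Each choice of positive weights extends to exactly one realization. Define
\[
\pi^*(\theta)=\max\{\pi_-(L): L\text{ is the Laplacian of a realization}\}.
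\]
This is the best upper bound on $\pi_-(L)$ that depends only on $\mathbb G$ and $\theta$. All optimality statements below refer to these data. A bound that uses $a_e$ and $r_e$ separately, or uses transfer resistances, may be smaller.

\subsection{Merge sequences}
\begin{definition}
A {\em merge sequence} $\sigma=(f_1,\dots,f_N)$ is an ordering of the edges of a spanning tree of $\mathbb G_+$. Its $i$th merge joins the two components of $\{f_1,\dots,f_{i-1}\}$ that contain the ends of $f_i$. The {\em charge} $\mu_i(\sigma)$ is the sum of $\theta_e$ over the negative edges between these two components. The merge is {\em heavy} if $\mu_i(\sigma)>1$. The largest number of heavy merges in a merge sequence is denoted by $\nu(\theta)$.
\end{definition}

A merge sequence is a hierarchical clustering in which every cluster is connected in $\mathbb G_+$. Each negative edge is charged once, to the last edge of $\sigma$ on the tree path between its ends.

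We address three questions:
\begin{enumerate}[1)]
\item How do $\mathbb G$ and $\theta$ constrain the spectrum of $L$ relative to $L_+$?
\item How many negative eigenvalues do they allow?
\item Can this number be estimated efficiently?
\end{enumerate}

\section{Preliminaries: Normalized Spectra and Random Forests}
\subsection{The normalized spectrum}
Fix a realization and work in the $N$-dimensional space $\mathcal H=\mathbf 1^\perp$, on which $L_+$ is invertible. Set
\[
v_f=\sqrt{a_f}\,L_+^{-1/2}d_f\quad(f\in\mathcal E_+),\qquad
u_e=L_+^{-1/2}d_e/\sqrt{r_e}\quad(e\in\mathcal E_-).
\]
Then $\sum_fv_fv_f'=I$ and $\|u_e\|=1$. The {\em normalized spectrum} $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$ consists of the eigenvalues of
\[
M=-L_+^{-1/2}L_-L_+^{-1/2}=\sum_{e\in\mathcal E_-}\theta_eu_eu_e'.
\]
On $\mathcal H$, the matrix $L$ is congruent to $I-M$. Hence
\begin{equation}\label{count}
\pi_-(L)=\#\{i:\lambda_i>1\},\qquad \pi_0(L)=1+\#\{i:\lambda_i=1\}.
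\end{equation}

For $F\subseteq\mathcal E_+$ and $R\subseteq\mathcal E_-$, let $\mathcal W_F=\mathrm{span}\{v_f:f\in F\}$ and $\mathcal U_R=\mathrm{span}\{u_e:e\in R\}$. Let $\rho_F(R)$ be the number of components of $F$ minus the number of components of $F\cup R$, both taken on all $n$ nodes. The incidence vectors of a graph with $c$ components span a space of dimension $n-c$, so
\begin{equation}\label{rank}
\rho_F(R)=\dim\mathcal U_R-\dim(\mathcal U_R\cap\mathcal W_F).
\end{equation}

\subsection{Determinantal forests}
For a set $F$ of $d$ positive edges, let $v_F=\bigwedge_{f\in F}v_f$, with the factors in a fixed order. The Cauchy--Binet formula turns $\sum_fv_fv_f'=I$ into
\begin{equation}\label{parseval}
\sum_{|F|=d}\langle\omega,v_F\rangle^2=\|\omega\|^2\qquad\text{for all }\omega\in\textstyle\bigwedge^d\mathcal H.
\end{equation}
Let $\mathcal X\subseteq\mathcal H$ have dimension $r$, let $d=N-r$, and let $\xi$ be the wedge product of an orthonormal basis of $\mathcal X^\perp$. By (\ref{parseval}),
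\[
\Pr[F_{\mathcal X}=F]=\langle\xi,v_F\rangle^2
\]
defines a random set $F_{\mathcal X}$ of $d$ positive edges. Since $v_F=0$ whenever $F$ contains a cycle, $F_{\mathcal X}$ is a forest with $r+1$ components.

The law of $F_{\mathcal X}$ is the determinantal measure of the image of $\mathcal X^\perp$ under the isometry $x\mapsto(v_f'x)_{f\in\mathcal E_+}$. The determinantal measure of a subspace is stochastically dominated by that of any larger subspace \cite[Theorem 8.1]{Lyons}. Strassen's theorem \cite{Strassen} therefore gives the following.

\begin{lemma}[\cite{Lyons}]\label{coupling}
If $\mathcal Y\subseteq\mathcal X$, then $F_{\mathcal X}$ and $F_{\mathcal Y}$ can be coupled so that $F_{\mathcal X}\subseteq F_{\mathcal Y}$ almost surely.
\end{lemma}

\section{Spectra with Given Relative Weights}
The first theorem identifies every convex constraint that $\mathbb G$ and $\theta$ place on the unordered normalized spectrum.

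\begin{theorem}\label{hull}
Assume that $\mathbb G_+$ is connected. The following sets are equal:
\begin{enumerate}[(a)]
\item the closed convex hull of all permutations of the normalized spectra of realizations of $\theta$;
\item the convex hull of all permutations of the charge vectors $\mu(\sigma)$ of merge sequences.
\end{enumerate}
Consequently, $\sup\Phi(\lambda)=\max_\sigma\Phi(\mu(\sigma))$ for every convex symmetric function $\Phi:\mathbb R^N\to\mathbb R$, where the supremum is over realizations.
\end{theorem}

The proof rests on two lemmas, both of which are needed again in Section V.

\begin{lemma}\label{limit}
For every merge sequence $\sigma$, the decreasing rearrangement of $\mu(\sigma)$ is a limit of normalized spectra of realizations.
\end{lemma}
\begin{IEEEproof}
Let $0<\eta<1$. Give $f_i$ the weight $\eta^i$, and give every other positive edge the weight $\eta^{N+1}$. Let $L_T$ be the Laplacian of the weighted tree $\{f_1,\dots,f_N\}$. For any edge $g$, the Cauchy--Schwarz inequality gives
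\[
d_gd_g'\le(d_g'L_T^\dagger d_g)L_T\le N\eta^{-N}L_T.
\]
Thus $L_T\le L_+\le\kappa L_T$ with $\kappa=1+|\mathcal E_+|N\eta$. Replacing $L_+$ by $L_T$, also in the definition of $r_e$, changes the quotient
\[
\frac{\sum_e\theta_e(d_e'x)^2/r_e}{x'L_+x}
\]
by a factor between $1/\kappa$ and $\kappa$. By the min-max principle, the same holds for each $\lambda_i$. Since $\kappa\to1$ as $\eta\to0$, it suffices to treat $L_+=L_T$.

In this case $v_{f_1},\dots,v_{f_N}$ is an orthonormal basis. The vector $u_e$ is the normalization of $\sum\pm\eta^{-i/2}v_{f_i}$, summed over the tree path between the ends of $e$. As $\eta\to0$, the term with the largest $i$ dominates. Hence the matrix of $M$ in this basis tends to $\mathrm{diag}\,\mu(\sigma)$.
\end{IEEEproof}

\begin{lemma}\label{forest}
For every subspace $\mathcal X\subseteq\mathcal H$ and every $R\subseteq\mathcal E_-$,
\[
\E\,\rho_{F_{\mathcal X}}(R)\ge\tr(P_{\mathcal X}P_{\mathcal U_R}).
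\]
\end{lemma}
\begin{IEEEproof}
Let $k=\dim\mathcal U_R$. Choose an orthonormal basis $b_1,\dots,b_N$ of $\mathcal H$ whose first $k$ vectors span $\mathcal U_R$. The wedge products $b_J$ with $|J|=d$ form an orthonormal basis of $\bigwedge^d\mathcal H$. Let $\Omega_j$ be the span of those $b_J$ with $|J\cap\{1,\dots,k\}|\ge j$.

If $\dim(\mathcal U_R\cap\mathcal W_F)\ge j$, then $v_F$ is a multiple of a wedge product with $j$ factors in $\mathcal U_R$. Thus $v_F\in\Omega_j$, and $\langle\xi,v_F\rangle=\langle P_{\Omega_j}\xi,v_F\rangle$. By (\ref{parseval}),
\[
\Pr[\dim(\mathcal U_R\cap\mathcal W_{F_{\mathcal X}})\ge j]\le\|P_{\Omega_j}\xi\|^2.
\]
Summing over $j\ge1$ yields
\begin{equation}\label{inter}
\E\dim(\mathcal U_R\cap\mathcal W_{F_{\mathcal X}})\le\sum_{i=1}^k\sum_{J\ni i}\langle\xi,b_J\rangle^2.
\end{equation}
Write the orthonormal basis of $\mathcal X^\perp$ as an $N\times d$ matrix in the coordinates $b_1,\dots,b_N$, and let $z_i'$ be its $i$th row. The numbers $\langle\xi,b_J\rangle$ are the maximal minors of this matrix. By Cauchy--Binet,
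\[
\sum_{J\not\ni i}\langle\xi,b_J\rangle^2=\det(I-z_iz_i')=1-\|z_i\|^2=\|P_{\mathcal X}b_i\|^2.
\]
The right side of (\ref{inter}) therefore equals $k-\tr(P_{\mathcal X}P_{\mathcal U_R})$. Now apply (\ref{rank}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{hull}]
By Lemma \ref{limit}, the set (a) contains the set (b). For the converse, fix a realization. Choose orthonormal eigenvectors of $M$, and let $\mathcal X_r$ be the span of those for $\lambda_1,\dots,\lambda_r$. Chaining the couplings of Lemma \ref{coupling} gives random forests
\[
\emptyset=F_{\mathcal X_N}\subset F_{\mathcal X_{N-1}}\subset\dots\subset F_{\mathcal X_0},
\]
each with one more edge than the one before. They define a random merge sequence $\sigma$.

The last $r$ merges of $\sigma$ are charged with exactly those negative edges whose ends lie in different components of $F_{\mathcal X_r}$. Lemma \ref{forest} with $R=\{e\}$ gives
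\[
\sum_{i>N-r}\E\,\mu_i(\sigma)=\sum_e\theta_e\,\E\,\rho_{F_{\mathcal X_r}}(\{e\})\ge\sum_e\theta_e\,u_e'P_{\mathcal X_r}u_e=\lambda_1+\dots+\lambda_r.
\]
For $r=N$, both sides equal $\sum_e\theta_e$. So $\lambda$ is majorized by $\E\,\mu(\sigma)$, and is therefore a convex combination of the permutations of $\E\,\mu(\sigma)$ \cite{MOA}. Hence $\lambda$ lies in the set (b), which is closed, convex and invariant under permutations.
\end{IEEEproof}

\begin{remark}
Suppose that no cycle contains two negative edges. Then every merge is charged with at most one negative edge, so $\lambda_1\le\max_e\theta_e$. The reverse inequality is trivial, and we recover \cite[Corollary 1]{Chen}. For any graph, the bound on $\lambda_1$ alone also follows from Kirchhoff's two-forest formula and the Cauchy--Schwarz inequality. The contribution of Theorem \ref{hull} concerns the rest of the spectrum.
\end{remark}

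The number of eigenvalues above one is not a convex function. As the next example shows, Theorem \ref{hull} can say very little about it.

\begin{example}\label{stars}
Let $\mathbb G_+$ consist of two stars with $m$ leaves each, together with an edge joining their centers. Match the leaves of one star to those of the other by negative edges with $\theta_e=1/2$. Merging along the central edge last gives the charge vector $(0,\dots,0,m/2)$. The polytope of Theorem \ref{hull} is then the whole simplex $\{z\ge0:\mathbf 1'z=m/2\}$, which gives no more than the trace bound $m/2$. The rank bound of \cite{BD} is $m$. However, only the central edge can have charge above $1/2$, so $\nu(2\theta)\le1$. Theorem \ref{main} below thus gives a bound independent of $m$.
\end{example}

\section{Worst-Case Inertias of Signed Laplacians}
\subsection{Inertia and merge sequences}
\begin{theorem}\label{main}
Assume that $\mathbb G_+$ is connected, and let $0<\varepsilon\le1$.
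\begin{enumerate}[(a)]
\item Some realization of $\theta$ has $\pi_-(L)\ge\nu(\theta)$.
\item Every realization of $\theta$ satisfies
\[
\pi_-(L)+\pi_0(L)-1\le\frac{171}{\varepsilon^2}\,\nu((1+\varepsilon)\theta).
\]
\end{enumerate}
\end{theorem}

By (a), every valid bound on $\pi_-(L)$ in terms of $\mathbb G$ and $\theta$ is at least $\nu(\theta)$. By (b), this is the only obstruction, up to the rescaling and the constant.

To prove (b), we contract a random forest so that the negative edges retain a large rank even after random thinning. This excludes the situation of Example \ref{stars}, where all the weight can collapse onto one merge. We then reorder the remaining tree edges so that many merges become heavy.

The first lemma controls the thinning. Its proof, by Jensen's inequality and a Riccati inequality for the expected residual, is modeled on the analysis of randomly pivoted Cholesky factorization in \cite{CETW}.

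\begin{lemma}\label{sample}
For $t\ge0$, let $R_t$ contain each $e\in\mathcal E_-$ independently with probability $1-\exp(-t\theta_e)$. Then
\[
\E\,P_{\mathcal U_{R_t}}\ge I-(I+tM)^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Put $Q_R=I-P_{\mathcal U_R}$ and $S(t)=\E\,Q_{R_t}$. Then $S(0)=I$. Also $S(t)>0$, because $R_t$ is empty with positive probability.

The difference $Q_R-Q_{R\cup\{e\}}$ is the projector onto the span of $Q_Ru_e$. Since $\|Q_Ru_e\|\le1$, this difference is at least $Q_Ru_eu_e'Q_R$. Each edge $e$ enters $R_t$ at rate $\theta_e$, so
\[
\dot S=-\sum_e\theta_e\,\E\,[Q_{R_t}-Q_{R_t\cup\{e\}}]\le-\E\,[Q_{R_t}MQ_{R_t}]\le-SMS.
\]
The last step uses $\E\,[(Q_{R_t}-S)M(Q_{R_t}-S)]\ge0$. It follows that $\frac{d}{dt}S^{-1}=-S^{-1}\dot SS^{-1}\ge M$. Hence $S(t)^{-1}\ge I+tM$, which proves the claim.
\end{IEEEproof}

The second lemma is combinatorial. Let $T$ be a tree, and give each ordered pair $(v,w)$ of distinct nodes a weight $y(v,w)\ge0$. We say that $v$ {\em owns} the pair $(v,w)$. Given an ordering of the edges of $T$, charge each pair to the last edge, in that ordering, on the path between its ends.

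\begin{lemma}\label{tree}
Let $T$ have $r$ edges. Suppose that each node owns total weight at most $K$, and that in every ordering at most $h$ edges have charge greater than one. Then
\[
\sum_{v,w}y(v,w)\le r+(8K+25)h.
\]
\end{lemma}
\begin{IEEEproof}
{\em Step 1: Reduction to a subtree with few leaves.} Call an edge {\em busy} if the pairs whose paths use it weigh more than $2$. An edge that is not busy has charge at most $2$ in every ordering. So if no edge is busy, the total weight is at most $r+h$.

Otherwise, let $T_0$ be the smallest subtree containing all busy edges, and let $s$ be its number of edges. Consider an ordering that starts with the edges of $T_0$. Every pair with an end outside $T_0$ is charged to one of the other $r-s$ edges. These pairs therefore weigh at most
\begin{equation}\label{p1}
r-s+h.
\end{equation}

The pendant edges of $T_0$ are busy, and a path uses at most two of them. Take two orderings that end with these pendant edges, arranged in opposite orders. A pair whose path uses a pendant edge $f$ is charged to $f$ in at least one of the two orderings. Thus $f$ has charge greater than one in at least one of them. It follows that $h\ge1$ and that $T_0$ has at most $2h$ leaves.

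Let $B_0$ be the set of nodes of $T_0$ whose degree in $T_0$ is not two. Then $|B_0|\le4h$, and deleting $B_0$ from $T_0$ leaves at most $4h$ paths.

{\em Step 2: Light pieces.} Call a subpath {\em light} if, for each of its edges, the pairs that use this edge and have both ends in the subpath weigh at most one. A single node is light. Scan each path from Step 1, starting at one end. Take its longest light initial subpath as a {\em piece}, put the next node, if there is one, in a set $B_1$, and repeat on what remains.

Each node of $B_1$ forms, with the piece before it, a subpath that is not light. These subpaths are node-disjoint. List their edges first, placing last within each subpath an edge at which lightness fails. This gives $|B_1|$ edges with charge greater than one. Hence $|B_1|\le h$, and there are at most $5h$ pieces.

The pairs with both ends in one piece weigh at most the number of edges of that piece. Together with the pairs owned by nodes of $B_0\cup B_1$, all such pairs weigh at most
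\begin{equation}\label{p2}
s+5Kh.
\end{equation}

{\em Step 3: Long pairs.} Each remaining pair is owned by a node of some piece, and its other end lies in $T_0$ outside that piece. Call these pairs {\em long}. Cut each piece into consecutive {\em blocks}, closing a block as soon as its nodes own long pairs of weight greater than $3$. A block owns long weight at most $3+K$. The nodes left over at the end of a piece own long weight at most $3$.

We claim that there are at most $3h$ blocks. Contract each block of $T_0$ to a node, and root the resulting tree at a node of $B_0$. Each block then has one edge to its parent and one edge to its only child. Identify each edge with its endpoint farther from the root, and consider three orderings:
\begin{enumerate}[(i)]
\item a depth-first preorder;
\item the preorder obtained by reversing the order of the children at every node;
\item the reverse of (i).
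\end{enumerate}
Extend each to $T$ by placing the edges inside blocks first and the edges outside $T_0$ last.

Take a long pair owned by a block $A$, and let $w\ne A$ be its other end in the contracted tree. If $w$ is a descendant of $A$, the pair is charged in (iii) to the child edge of $A$. Otherwise, $w$ precedes $A$ in (i) or in (ii). In that ordering, every node other than $A$ on the path from $A$ to $w$ precedes $A$, so the pair is charged to the parent edge of $A$.

Since $A$ owns long weight greater than $3$, one of three charges exceeds one: that of its parent edge in (i), of its parent edge in (ii), or of its child edge in (iii). Distinct blocks have distinct parent edges and distinct child edges. This proves the claim. The long pairs therefore weigh at most
\begin{equation}\label{p3}
3h(3+K)+3\cdot5h=(3K+24)h.
\end{equation}
Adding (\ref{p1}), (\ref{p2}) and (\ref{p3}) gives the lemma.
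\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Part (a) follows from Lemma \ref{limit} and (\ref{count}).

For (b), fix a realization and put $r=\pi_-(L)+\pi_0(L)-1$. We may assume $r\ge1$. Multiply all negative weights by $1+\varepsilon$, and let $\theta$, $M$ and $\lambda$ refer to the rescaled network from now on. By (\ref{count}), $\lambda_r\ge1+\varepsilon$. We must show that $r\le171\varepsilon^{-2}h$, where $h=\nu(\theta)$.

Let $\mathcal X$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$, and set $t=\varepsilon/(2+2\varepsilon)$. Take $F_{\mathcal X}$ and $R_t$ independent. Lemmas \ref{forest} and \ref{sample} give
\[
\frac1t\,\E\,\rho_{F_{\mathcal X}}(R_t)\ge\sum_{i=1}^r\frac{\lambda_i}{1+t\lambda_i}\ge r\,\frac{1+\varepsilon}{1+\varepsilon/2}=r+\frac{\varepsilon r}{2+\varepsilon}.
\]
So there is a fixed forest $F\subseteq\mathcal E_+$ with $r+1$ components such that
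\begin{equation}\label{good}
\frac1t\,\E\,\rho_F(R_t)\ge r+\frac{\varepsilon r}{2+\varepsilon}.
\end{equation}
Extend $F$ to a spanning tree of $\mathbb G_+$ and contract $F$. The result is a tree $T$ with $r$ edges, whose nodes are the components of $F$.

For each $R\subseteq\mathcal E_-$, choose $\rho_F(R)$ edges of $R$ that form a forest on the nodes of $T$. Orient each tree of this forest toward a root, so that every node has at most one outgoing arc. Define
\[
y(v,w)=\frac1t\Pr[\text{the forest chosen for $R_t$ contains the arc }v\to w].
\]
Each node owns weight at most $K=1/t$, and the total weight is the left side of (\ref{good}). Moreover, with sums over the negative edges joining the components $v$ and $w$,
\[
y(v,w)+y(w,v)\le\frac1t\sum_e\bigl(1-\exp(-t\theta_e)\bigr)\le\sum_e\theta_e.
\]

Any ordering of the edges of $T$, preceded by the edges of $F$, is a merge sequence. By the last inequality, the charge of an edge of $T$ under $y$ is at most the charge of the corresponding merge. Hence at most $h$ edges of $T$ have charge greater than one. Lemma \ref{tree} and (\ref{good}) now give $\varepsilon r/(2+\varepsilon)\le(8/t+25)h$. Therefore
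\[
r\le\Bigl(1+\frac2\varepsilon\Bigr)\Bigl(41+\frac{16}\varepsilon\Bigr)h\le\frac{171}{\varepsilon^2}\,h.
\]
\end{IEEEproof}

\subsection{Necessity of the rescaling}
Theorem \ref{main} has no counterpart with $\varepsilon=0$.

\begin{theorem}\label{slack}
The following hold for signed graphs whose positive subgraph is a cycle.
\begin{enumerate}[(a)]
\item For every $m\ge3$, there is an instance on $2m$ nodes with $\nu(\theta)=1$ and $\pi^*(\theta)\ge m-1$.
\item For every $0<\varepsilon<1/2$, there is an instance with $\nu((1+\varepsilon)\theta)=1$ and $\pi^*(\theta)\ge1/\varepsilon-1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\mathbb G_+$ be the cycle on the nodes $1,\dots,2m$. Join cyclically consecutive even nodes by negative edges, all with relative weight $\vartheta$.

The clusters of any merge sequence are arcs of the cycle. Two disjoint arcs are joined by more than one negative edge only if each contains an even node and together they contain all even nodes. In that case they are joined by two negative edges, and this occurs at exactly one merge. Thus $\nu=1$ when $\vartheta=1$.

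Now give every positive edge weight one. Then $r_e=2(m-1)/m$. The block of $L$ on the odd nodes is $2I$. Its Schur complement, the Kron reduction onto the even nodes, is the Laplacian of an $m$-cycle with all weights equal to
\[
\frac12-\frac{\vartheta m}{2(m-1)}.
\]
This number is negative when $\vartheta>(m-1)/m$, and then $\pi_-(L)=m-1$. For (a), take $\vartheta=1$. For (b), take $\vartheta=1/(1+\varepsilon)$ and $m=\lceil1/\varepsilon\rceil$.
\end{IEEEproof}

\begin{remark}
The best factor in Theorem \ref{main}(b) thus lies between $1/\varepsilon-1$ and $171/\varepsilon^2$. We have not determined its order in general. The order is $1/\varepsilon$ when charges are bounded. Indeed, suppose that all charges for $(1+\varepsilon)\theta$ are at most $\beta$, where $\beta\ge2$. Applying Theorem \ref{hull} to $(1+\varepsilon)\theta$ with $\Phi(z)=\sum_i\max(z_i-1,0)$ gives
\[
\pi_-(L)+\pi_0(L)-1\le\frac{\beta-1}{\varepsilon}\,\nu((1+\varepsilon)\theta).
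\]
The cycle above attains equality with $\beta=2$, $\varepsilon=1/(m-1)$ and $\vartheta=(m-1)/m$.
\end{remark}

\section{Worst-Case Inertia and Independent Sets}
We turn to the third question of Section II. The inertia of a given realization is easy to compute. In contrast, its worst case over realizations can encode the independence number $\alpha(\Gamma)$ of any graph $\Gamma$.

\begin{theorem}\label{hard}
From a graph $\Gamma$ on $m$ nodes one can construct, in polynomial time, a signed graph on $n=2m+1$ nodes and rational relative weights such that $\mathbb G_+$ is a tree and $\pi^*(\theta)=\alpha(\Gamma)$. Consequently, for each fixed $0<\gamma<1$, approximating $\pi^*(\theta)$ within a factor $n^{1-\gamma}$ is NP-hard.
\end{theorem}
\begin{IEEEproof}
Let $\mathbb G_+$ consist of a center and $m$ legs of length two, and identify the tips of the legs with the nodes of $\Gamma$. Make each edge of $\Gamma$ a negative edge with relative weight $1/m$. Put $\delta=1/(2m^2)$. Join each tip $i$ to the center by a negative edge with relative weight $1+\delta-\deg_\Gamma(i)/m>0$. The relative weights at every tip then sum to $1+\delta$.

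Merge the tips of a maximum independent set last. Each of these merges has charge $1+\delta$, so $\pi^*(\theta)\ge\alpha(\Gamma)$ by Theorem \ref{main}(a).

For the converse, let $r=\alpha(\Gamma)+1\le N$ and take any merge sequence. Let $A$ be the set of tips whose legs contain one of the last $r$ edges, so that $|A|\le r$. Let $q$ be the number of edges of $\Gamma$ inside $A$. The last $r$ merges are charged with exactly the negative edges that meet $A$. Their charges sum to
\[
|A|(1+\delta)-\frac qm\le|A|+\frac1{2m}-\frac qm.
\]
This is less than $r$ if $|A|<r$. It is also less than $r$ if $|A|=r$, since then $q\ge1$. The proof of Theorem \ref{hull} bounds $\lambda_1+\dots+\lambda_r$ by an average of such sums. Hence $\lambda_r<1$ in every realization, and $\pi^*(\theta)\le\alpha(\Gamma)$.

Finally, approximating $\alpha(\Gamma)$ within $m^{1-\gamma/2}$ is NP-hard \cite{Zuckerman}, and $(2m+1)^{1-\gamma}\le m^{1-\gamma/2}$ for large $m$.
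\end{IEEEproof}

\begin{remark}
The reduction uses charges very close to one. It does not exclude an efficient approximation that is allowed to rescale $\theta$ by a fixed factor.
\end{remark}

\section{Conclusion}
For signed graphs with a connected positive subgraph, we have described what the relative weights of the negative edges imply when transfer resistances are unknown. Merge sequences give the closed convex hull of the normalized spectra exactly. They also give the worst-case number of negative eigenvalues, up to a necessary rescaling and a factor independent of the graph.

Two questions remain open. The first is whether the factor $\varepsilon^{-2}$ in Theorem \ref{main} can be replaced by $\varepsilon^{-1}$ for all graphs. The second is whether the smallest value of $\pi_-(L)$ over all realizations has a similar combinatorial description.

\end{document}
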